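# Optimal synthesis via Michel-Penot subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the autonomous Mayer problem with locally Lipschitz dynamics of linear growth and closed convex velocity sets. We construct a differential inclusion with convex compact right-hand sides whose solutions are exactly the optimal trajectories whenever the final cost is locally Lipschitz. No differentiability of the data is needed. For a lower semicontinuous cost and a finite optimal value, the same inclusion, together with two conditions on the value function along the trajectory, is necessary and sufficient for optimality. For every concave modulus of continuity weaker than the Lipschitz one, there is a cost with this modulus for which the double integrator has no optimal synthesis in the sense of absolutely continuous solutions.

**Keywords:** Mayer problem, optimal synthesis, differential inclusion, value function, Michel-Penot subdifferential, contingent solution.

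## 1. Introduction

This paper is concerned with feedback descriptions of the solutions to the Mayer problem

$$\min\{\varphi(x(T)) \mid x \text{ solves (2)},\ x(t_0)=x_0\}, \tag{1}$$

$$x'(t)=f(x(t),u(t)),\quad u(t)\in U. \tag{2}$$

Here $f$ is locally Lipschitz in $x$ and of linear growth, the sets $F(x):=f(x,U)$ are closed and convex, and $\varphi$ is lower semicontinuous. We denote the value of (1) by $V(t_0,x_0)$.

A set-valued map $\Gamma$ is an *optimal synthesis* if, whenever $t_0<T$ and $V(t_0,x_0)$ is finite, the inclusion

$$x'(t)\in\Gamma(t,x(t))\ \text{ a.e. in } [t_0,T],\qquad x(t_0)=x_0 \tag{3}$$

has an absolutely continuous solution and all such solutions are optimal for (1). We call $\Gamma$ *exact* if, in addition, every optimal trajectory solves (3).

When $V$ is of class $C^1$, an exact synthesis with convex images is given by the velocities $v\in F(x)$ such that $V_t+\langle V_x,v\rangle=0$, see Fleming and Rishel (1975). For locally Lipschitz $V$, Frankowska (1989) obtained an exact synthesis from directional derivatives. Related constructions are due to Berkovitz (1989) and to Rowland and Vinter (1991). The images of this synthesis need not be convex, even for smooth data (Cannarsa and Frankowska, 1991).

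To recover convexity, Frankowska (2005) introduced the map

$$G_+(t,x)=\{v\in F(x)\mid p_t+\langle p_x,v\rangle=0\ \text{ for all }(p_t,p_x)\in\partial_+V(t,x)\}, \tag{4}$$

where $\partial_+$ is the Fréchet superdifferential. By Theorems 4.1 and 4.3 of that paper, $G_+$ is exact if $f$ is differentiable in $x$ and $\varphi$ is continuous and everywhere superdifferentiable. Cannarsa, Frankowska and Scarinci (2015) extended the underlying sensitivity relations to differential inclusions with a semiconvex Hamiltonian satisfying further regularity conditions. They too start from a supergradient of $\varphi$.

For general Lipschitz data $\partial_+V$ may be empty along a whole trajectory, and then $G_+$ imposes no restriction. Clarke's gradient, which appears in the sensitivity relations of Clarke and Vinter (1987), is nonempty for Lipschitz $V$. However, putting it in (4) may exclude optimal trajectories (Example 5.1 below).

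Our purpose is to obtain an exact synthesis with convex images without any differentiability. We define, for every lower semicontinuous $\varphi$, a map $G\subset G_+$ with convex compact, possibly empty, images. If $\varphi$ is locally Lipschitz, it is given for $0<t<T$ by

$$G(t,x)=\{v\in F(x)\mid p_t+\langle p_x,v\rangle=0\ \text{ for all }(p_t,p_x)\in\partial^\diamond V(t,x)\}, \tag{5}$$

where $\partial^\diamond$ is the subdifferential of Michel and Penot (1984, 1992). In general, $V$ is replaced by the signed distance to its epigraph. We prove the following.

- For every lower semicontinuous $\varphi$, a trajectory starting where $V$ is finite is optimal if and only if it solves $x'\in G(t,x)$ and $V$ satisfies a continuity condition and a calmness condition along it (Theorem 4.1).
- The two additional conditions hold automatically, so that $G$ is exact, if $\varphi$ is continuous and maps the points where it is not upper calm to a null set (Theorem 4.2). This covers all locally Lipschitz costs and all continuous, everywhere superdifferentiable costs.
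- Among concave moduli of continuity, the Lipschitz one is the threshold. For any weaker modulus, some cost with that modulus admits no optimal synthesis at all, convex-valued or not (Theorem 5.1).

Frankowska (2005) also left open whether every optimal trajectory is a contingent solution of $x'\in G_+(t,x)$. The answer is negative (Proposition 5.1), but the required relation fails at no more than countably many instants (Theorem 3.2).

The main step is to show that an optimal velocity is annihilated almost everywhere by *every* Michel-Penot subgradient. As in Cannarsa and Frankowska (1991), we transport nearby states by the optimal control. As in Frankowska (1993), we use the invariance properties of the epigraph and the hypograph of $V$. Instead of linearizing, we observe that at each fixed scale the difference quotients are almost monotone in time, and we count the intervals on which they can vary appreciably.

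Section 2 gathers the tools. Section 3 studies generalized differentials along optimal solutions, and the synthesis is constructed in Section 4. Section 5 contains the counterexamples.

## 2. Preliminaries

Let $T>0$, let $U$ be a complete separable metric space and let $f:\mathbf R^n\times U\to\mathbf R^n$ be continuous. The following assumptions are in force throughout:

$$\left\{\begin{array}{ll}
i)&\text{for every } R>0 \text{ there is } c_R>0 \text{ such that all the maps } f(\cdot,u),\ u\in U,\\
&\text{are } c_R\text{-Lipschitz on the closed ball } B_R(0);\\
ii)&\|f(x,u)\|\le k_0(1+\|x\|)\ \text{ for some } k_0>0 \text{ and all } x,u;\\
iii)&F(x)=f(x,U)\text{ is closed and convex for every } x;\\
iv)&\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}\text{ is lower semicontinuous and } \varphi\not\equiv+\infty.
\end{array}\right. \tag{6}$$

We use the following classical consequences of (6), see Aubin and Frankowska (1990) and Frankowska (1993, 2005). The trajectories of (2) are Lipschitz and coincide with the absolutely continuous solutions of $x'\in F(x)$. The minimum in (1) is attained, and $V$ is lower semicontinuous on $[0,T]\times\mathbf R^n$. Along any trajectory $z$, the function $t\mapsto V(t,z(t))$ is nondecreasing, hence left continuous. It is constant if and only if $z$ is optimal.

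The contingent derivative $Dz(t)(1)$ is the set of cluster points of $(z(t+h)-z(t))/h$ as $h\to0+$. Since

$$z(t+h)-z(t)=\int_t^{t+h}f(z(t),u(\tau))\,d\tau+O(h^2),$$

it is a nonempty subset of $F(z(t))$. Likewise, a left derivative of $z$ at $t$ belongs to $F(z(t))$ when it exists. A trajectory is a *contingent solution* of $x'\in\Gamma(t,x)$ if $Dz(t)(1)$ meets $\Gamma(t,z(t))$ for every $t\in]t_0,T[$.

**Definition 2.1.** Let $g$ be an extended function that is finite at $y$. It is *upper calm* at $y$ if, for some $M\ge0$ and all $y'$ near $y$,

$$g(y')\le g(y)+M\|y'-y\|.$$

It is *lower calm* at $y$ if $-g$ is upper calm at $y$. The *superdifferential* $\partial_+g(y)$ consists of the vectors $p$ such that $g(y')\le g(y)+\langle p,y'-y\rangle+o(\|y'-y\|)$.

In particular, $g$ is upper calm at $y$ if it is Lipschitz near $y$ or if $\partial_+g(y)\ne\emptyset$.

**Proposition 2.1.** *If $\varphi$ is real-valued and continuous, or locally Lipschitz, then so is $V$. If $0<t<T$, if $z$ is optimal for $(t,x)$ and if $\varphi$ is finite and upper calm at $z(T)$, then $V$ is upper calm at $(t,x)$.*

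*Proof.* Let $z$ be optimal for $(t,x)$ and extend its control to $[0,T]$ by a constant. Let $\tilde z$ be the trajectory with this control starting at $(t',x')$. By Gronwall's lemma,

$$\|\tilde z(T)-z(T)\|\le C(|t'-t|+\|x'-x\|),$$

where $C$ is uniform for $x,x'$ in a bounded set. All the assertions follow from $V(t',x')\le\varphi(\tilde z(T))$, $V(t,x)=\varphi(z(T))$ and the lower semicontinuity of $V$. ■

**Definition 2.2.** Let $g$ be Lipschitz near $y\in\mathbf R^m$. Its *Michel-Penot derivative* and *subdifferential* at $y$ are

$$g^\diamond(y;\theta)=\sup_{w\in\mathbf R^m}\ \limsup_{h\to0+}\frac{g(y+hw+h\theta)-g(y+hw)}{h},$$

$$\partial^\diamond g(y)=\{p\mid \langle p,\theta\rangle\le g^\diamond(y;\theta)\ \text{ for all }\theta\}.$$

We write $Lg(y)$ for the linear space of vectors orthogonal to every element of $\partial^\diamond g(y)$. A *blow-up* of $g$ at $y$ is a locally uniform limit of the functions $w\mapsto(g(y+h_iw)-g(y))/h_i$, where $h_i\to0+$.

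The set $\partial^\diamond g(y)$ is nonempty, convex and compact, and its support function is $g^\diamond(y;\cdot)$. It reduces to the gradient if $g$ is differentiable at $y$ (Michel and Penot, 1992). For locally Lipschitz $g$, the function $g^\diamond$ is Borel in $(y,\theta)$, because $w$ and $h$ may be restricted to countable dense sets.

**Proposition 2.2.** *Let $g$ be Lipschitz near $y$. The following are equivalent:*

*a) $\theta\in Lg(y)$;*

*b) for every $w$, $\ g(y+hw+h\theta)-g(y+hw)=o(h)$ as $h\to0+$;*

*c) every blow-up of $g$ at $y$ is invariant under translations by $\mathbf R\theta$.*

*Proof.* Property a) means that $g^\diamond(y;\theta)\le0$ and $g^\diamond(y;-\theta)\le0$. Replacing $w$ by $w+\theta$ in the second inequality, we see that the two together amount to b). By Ascoli's theorem, b) says that every blow-up is invariant under translation by $\theta$. As $Lg(y)$ is a linear space, this applies to all multiples of $\theta$. ■

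Property b) is a case of the regularity of directional derivatives used by Lindenstrauss and Preiss (2003).

To handle discontinuous value functions, consider the subsets of $[0,T]\times\mathbf R^n\times\mathbf R$

$$\mathcal E=\{(t,x,r)\mid V(t,x)\le r\},\qquad \mathcal H=\{(t,x,r)\mid V(t,x)\ge r\}.$$

Let $d_{\mathcal E}$ and $d_{\mathcal H}$ be the Euclidean distances to them, and set

$$\Delta=d_{\mathcal E}-d_{\mathcal H}.$$

This is a signed distance of the kind used by Hiriart-Urruty (1979). It is $2$-Lipschitz on $\mathbf R^{n+2}$ and vanishes on the graph of $V$. At points with $0\le t\le T$ one of the two distances is zero, so that $d_{\mathcal E}=\max\{\Delta,0\}$ and $d_{\mathcal H}=\max\{-\Delta,0\}$ there.

**Proposition 2.3.** *Let $y\in]0,T[\times\mathbf R^n$ with $V(y)<\infty$, let $a=(y,V(y))$ and let $\theta\in\mathbf R^{1+n}$.*

*a) If $V$ is Lipschitz near $y$, then $(\theta,0)\in L\Delta(a)$ if and only if $\theta\in LV(y)$.*

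*b) If $\limsup_{h\to0+}\Delta(a+h(\theta,0))/h\ge0$, then $\langle p,\theta\rangle\ge0$ for all $p\in\partial_+V(y)$.*

*Proof.* a) Suppose that $V_i=(V(y+h_i\,\cdot)-V(y))/h_i$ converge locally uniformly to $W$. The sets $(\mathcal E-a)/h_i$ and $(\mathcal H-a)/h_i$ are the epigraph and the hypograph of $V_i$, and both contain the origin. Hence their distance functions converge locally uniformly to those of the epigraph and the hypograph of $W$. Thus $\Delta(a+h_i\,\cdot)/h_i$ converge to the signed distance $\Delta_W$ associated with $W$.

By Ascoli's theorem, every blow-up of $\Delta$ at $a$ is obtained in this way. The zero set of $\Delta_W$ is the graph of $W$. So $\Delta_W$ is invariant along $(\theta,0)$ if and only if $W$ is invariant along $\theta$, and Proposition 2.2 applies.

b) For some $h_i\to0+$ we have $d_{\mathcal H}(a+h_i(\theta,0))=o(h_i)$. Hence there are $\theta_i\to\theta$ and $\rho_i\to0$ such that, for $p\in\partial_+V(y)$,

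$$h_i\rho_i\le V(y+h_i\theta_i)-V(y)\le h_i\langle p,\theta_i\rangle+o(h_i).$$

Divide by $h_i$ and pass to the limit. ■

We shall also need two facts about monotone functions.

**Proposition 2.4.** *Let $g_k:[\alpha,\beta]\to\mathbf R$ be a uniformly bounded sequence of nondecreasing functions. Then*

$$g_k(t+2^{-k})-g_k(t-2^{-k})\to0$$

*for all $t\in]\alpha,\beta[$ outside a set of Hausdorff dimension zero.*

*Proof.* Let $|g_k|\le A$ and fix $\varepsilon>0$. Denote by $E_k$ the set of $t\in[\alpha+2^{-k},\beta-2^{-k}]$ at which the above increment exceeds $\varepsilon$. Points of $E_k$ at mutual distances at least $2^{1-k}$ give nonoverlapping intervals, so there are at most $2A/\varepsilon$ of them. Taking a maximal such family, we cover $E_k$ by at most $2A/\varepsilon$ intervals of length $2^{2-k}$.

For every $d>0$ the series $\sum_k2^{(2-k)d}$ converges. Therefore the set of points lying in infinitely many $E_k$ has zero $d$-dimensional Hausdorff measure. Take the union of these sets over $\varepsilon=1,1/2,1/3,\dots$ ■

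**Proposition 2.5.** *Let $\psi:[\alpha,\beta]\to\mathbf R$ be continuous and nondecreasing, and let $S\subset[\alpha,\beta]$ be such that $\psi(S)$ is Lebesgue null. Assume that $\psi'(t)=0$ for almost all $t\notin S$, and that $\psi'(t)=+\infty$ for no $t\in]\alpha,\beta[\,\setminus S$. Then $\psi$ is constant.*

*Proof.* Let $\mu$ be the Stieltjes measure of $\psi$. The decomposition theorem of de la Vallée Poussin (Saks, 1937, Chapter IV, §9) states that for every Borel set $E\subset]\alpha,\beta[$,

$$\mu(E)=\int_E\psi'(t)\,dt+\mu(\{t\in E\mid\psi'(t)=+\infty\}).$$

Choose a Borel null set $A\supset\psi(S)$. The formula gives $\mu(]\alpha,\beta[\,\setminus\psi^{-1}(A))=0$. The image of $\mu$ under $\psi$ is the Lebesgue measure on $[\psi(\alpha),\psi(\beta)]$, so $\mu(\psi^{-1}(A))=0$ as well. Since $\mu$ has no atoms, $\mu=0$. ■

## 3. Michel-Penot subdifferentials along optimal solutions

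In this section $z$ is an optimal trajectory for (1), with control $u$, and $c:=V(t_0,x_0)$ is finite. We set

$$Z(t)=(t,z(t),c).$$

Then $Z(t)\in\mathcal E\cap\mathcal H$ for all $t\in[t_0,T]$.

**Proposition 3.1.** *Let $t_0<\alpha<\beta<T$. There exist $\delta,C>0$ such that for all $\alpha\le s\le t\le\beta$ and all $w\in\mathbf R^{n+2}$ with $\|w\|\le\delta$,*

$$\Delta(Z(s)+w)\le\Delta(Z(t)+w)+C(t-s)\|w\|. \tag{7}$$

*Proof.* Put $R=1+\max\|z\|$ and $\kappa=c_Re^{c_RT}$. Choose $\delta$ so that $2\delta e^{c_RT}<1$ and $2\delta<\min\{\alpha-t_0,T-\beta\}$.

Let $x$ solve $x'=f(x,u(\tau))$ on $[s,t]$, and suppose that $\xi=x-z$ has norm at most $2\delta$ at one of the end points. By Gronwall's lemma, $x$ stays in $B_R(0)$ and

$$\|\xi(t)-\xi(s)\|\le\kappa(t-s)\min\{\|\xi(s)\|,\|\xi(t)\|\}. \tag{8}$$

The system is autonomous. So, for $|\sigma|\le2\delta$, the arc $x(\cdot-\sigma)$ is a trajectory on $[s+\sigma,t+\sigma]\subset[0,T]$, and

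$$V(s+\sigma,z(s)+\xi(s))\le V(t+\sigma,z(t)+\xi(t)). \tag{9}$$

Let $\|w\|\le\delta$. Since $Z(t)\in\mathcal E$, the distance $d_{\mathcal E}(Z(t)+w)$ is the infimum of $\|w-\zeta\|$ over the vectors $\zeta$ with $Z(t)+\zeta\in\mathcal E$ and $\|\zeta\|\le2\|w\|$. Given such a $\zeta=(\sigma,\eta,\rho)$, solve the equation backward from $\xi(t)=\eta$ and put $\zeta'=(\sigma,\xi(s),\rho)$. By (9), $Z(s)+\zeta'\in\mathcal E$. By (8), $\|\zeta'-\zeta\|\le2\kappa(t-s)\|w\|$. Hence

$$d_{\mathcal E}(Z(s)+w)\le d_{\mathcal E}(Z(t)+w)+2\kappa(t-s)\|w\|.$$

Similarly, if $Z(s)+\zeta\in\mathcal H$ and $\|\zeta\|\le2\|w\|$, we solve forward from $\xi(s)=\eta$. Then (9) gives $Z(t)+(\sigma,\xi(t),\rho)\in\mathcal H$. Since $Z(s)\in\mathcal H$, it follows that

$$d_{\mathcal H}(Z(t)+w)\le d_{\mathcal H}(Z(s)+w)+2\kappa(t-s)\|w\|.$$

Adding the two inequalities we obtain (7) with $C=4\kappa$. ■

**Theorem 3.1.** *There is a set $N$ of Hausdorff dimension zero such that for every $t\in]t_0,T[\,\setminus N$,*

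$$\Delta(Z(t+s)+w)-\Delta(Z(t)+w)=o(|s|+\|w\|)\quad\text{as }(s,w)\to0. \tag{10}$$

*If $z$ has a right or a left derivative $v$ at such a $t$, then $(1,v,0)\in L\Delta(Z(t))$.*

*Proof.* A countable union of sets of dimension zero has dimension zero. It is therefore enough to work on an interval $[\alpha,\beta]$ as in Proposition 3.1.

Let $D$ be a countable dense subset of the closed unit ball of $\mathbf R^{n+2}$. For $w\in D$ and $2^{-k}\le\delta$, define

$$g_k^w(t)=2^k\Delta(Z(t)+2^{-k}w)+Ct.$$

By (7) these functions are nondecreasing. They are bounded by $2+CT$, because $\Delta(Z(t))=0$. Let $N$ be the union over $w\in D$ of the exceptional sets of Proposition 2.4.

Fix $t\in]\alpha,\beta[\,\setminus N$. For $\|w\|\le1$ and large $k$, set

$$r_k(w)=\sup_{|s|\le2^{-k}}2^k\left|\Delta(Z(t+s)+2^{-k}w)-\Delta(Z(t)+2^{-k}w)\right|.$$

If $w\in D$, then

$$r_k(w)\le g_k^w(t+2^{-k})-g_k^w(t-2^{-k})+C2^{-k}\to0.$$

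The functions $r_k$ are $4$-Lipschitz, so they tend to zero uniformly on the unit ball. Given a small $(s,w)\neq0$, choose $k$ with $2^{-k-1}<|s|+\|w\|\le2^{-k}$. The absolute value of the left-hand side of (10) is at most $2(|s|+\|w\|)\,r_k(2^kw)$. This proves (10).

Let $v$ be the right derivative of $z$ at $t$ and let $\theta=(1,v,0)$. Then $Z(t+h)=Z(t)+h\theta+o(h)$. For every $w$, (10) gives

$$\Delta(Z(t)+hw+h\theta)=\Delta(Z(t+h)+hw)+o(h)=\Delta(Z(t)+hw)+o(h).$$

Thus $\theta\in L\Delta(Z(t))$ by Proposition 2.2. For a left derivative, the same argument with $Z(t-h)$ yields $-\theta\in L\Delta(Z(t))$. ■

The set $N$ may be residual, even for an affine trajectory (Example 5.1). For superdifferentials the exceptional set is countable, and all contingent derivatives are covered.

**Theorem 3.2.** *For all but countably many $t\in]t_0,T[$,*

$$p_t+\langle p_x,v\rangle=0\quad\text{for all } v\in Dz(t)(1)\text{ and all }(p_t,p_x)\in\partial_+V(t,z(t)).$$

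*Proof.* Again we work on $[\alpha,\beta]$. For $w\in\mathbf R^{n+2}$ put

$$\gamma_w(t)=\limsup_{h\to0+}\frac{\Delta(Z(t)+hw)}{h}.$$

By (7), $\gamma_w(t)+C\|w\|t$ is nondecreasing in $t$. Moreover, $\gamma_w(t)$ is $2$-Lipschitz in $w$. Using a countable dense set of vectors $w$, we find a countable set of instants outside which all the $\gamma_w$ are continuous.

Fix $t\in]\alpha,\beta[$ outside this set and $v\in Dz(t)(1)$. With $\theta=(1,v,0)$, choose $h_i\to0+$ such that $Z(t+h_i)=Z(t)+h_i\theta+o(h_i)$. Then $\Delta(Z(t)+h_i\theta)=o(h_i)$, whence $\gamma_\theta(t)\ge0$.

Next, let $s\in]t,\beta]$. For large $i$, (7) gives

$$\Delta(Z(t+h_i)-h_i\theta)\le\Delta(Z(s)-h_i\theta)+C(s-t)h_i\|\theta\|.$$

The left-hand side is $o(h_i)$. Hence $\gamma_{-\theta}(s)\ge-C(s-t)\|\theta\|$. Letting $s\to t+$ we get $\gamma_{-\theta}(t)\ge0$. It remains to apply Proposition 2.3 b) to $(1,v)$ and to $-(1,v)$. ■

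## 4. Optimal synthesis

For $0<t<T$ and $V(t,x)<\infty$, define

$$G(t,x)=\{v\in F(x)\mid p_t+\langle p_x,v\rangle=0\ \text{ for all }(p_t,p_x,p_r)\in\partial^\diamond\Delta(t,x,V(t,x))\}. \tag{11}$$

At all other points we set $G(t,x)=\emptyset$. The associated closed-loop system is

$$x'(t)\in G(t,x(t))\ \text{ a.e. in }[t_0,T],\qquad x(t_0)=x_0. \tag{12}$$

**Proposition 4.1.** *The map $G$ has convex compact, possibly empty, images and a Borel graph. For $0<t<T$ and $V(t,x)<\infty$ we have $G(t,x)\subset G_+(t,x)$. If, moreover, $V$ is Lipschitz near $(t,x)$, then $G(t,x)$ is given by (5).*

*Proof.* The set (11) is the intersection of the convex compact set $F(x)$ with an affine subspace. It is described by the relations $v\in F(x)$ and $\Delta^\diamond((t,x,V(t,x));\pm(1,v,0))\le0$. These are Borel conditions on $(t,x,v)$.

If $v\in G(t,x)$, Proposition 2.2 gives $\Delta((t,x,V(t,x))\pm h(1,v,0))=o(h)$. So $v\in G_+(t,x)$ by Proposition 2.3 b). The last assertion is Proposition 2.3 a). ■

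Our main result requires nothing beyond (6).

**Theorem 4.1.** *Assume (6), and let $t_0<T$ and $V(t_0,x_0)<\infty$. Let $z$ be a trajectory of (2) with $z(t_0)=x_0$, and put $\psi(t)=V(t,z(t))$. Then $z$ is optimal if and only if the following three conditions hold:*

*a) $z$ solves (12);*

*b) $\psi$ is finite and continuous on $[t_0,T[$;*

*c) $\psi(S)$ is Lebesgue null, where $S$ is the set of $t\in]t_0,T[$ such that $V$ is neither upper nor lower calm at $(t,z(t))$.*

*Proof.* If $z$ is optimal, then $\psi$ is constant, which gives b) and c). Since $z$ is differentiable almost everywhere, a) follows from Theorem 3.1.

Conversely, assume a), b) and c). We verify the hypotheses of Proposition 2.5.

Let $t\in]t_0,T[\,\setminus S$, and recall that $z$ is Lipschitz. If $V$ is upper calm at $(t,z(t))$, then $\psi(t+h)-\psi(t)=O(h)$ as $h\to0+$. If it is lower calm there, then $\psi(t)-\psi(t-h)=O(h)$. In neither case can $\psi'(t)$ be $+\infty$.

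Suppose in addition that $z$ and $\psi$ are differentiable at $t$ and that $z'(t)\in G(t,z(t))$. This is true for almost all $t\notin S$. Set

$$y=(t,z(t)),\quad a=(y,\psi(t)),\quad\theta=(1,z'(t),0),\quad e=(0,0,1),\quad\lambda=\psi'(t)\ge0.$$

The function $\Delta$ vanishes at the points $(t\pm h,z(t\pm h),\psi(t\pm h))$. Therefore $\Delta(a\pm h(\theta+\lambda e))=o(h)$. Since $\pm\theta\in L\Delta(a)$, Proposition 2.2 with $w=\pm\lambda e$ yields

$$\Delta(a\pm h\lambda e)=o(h)\quad\text{as }h\to0+. \tag{13}$$

If $V$ is upper calm at $y$ with constant $M$, then near $a$ the set $\mathcal H$ is contained in $\{(y',r)\mid r-\psi(t)\le M\|y'-y\|\}$. Consequently,

$$d_{\mathcal H}(a+\rho e)\ge\frac{\rho}{\sqrt{1+M^2}}\quad\text{for small }\rho>0.$$

If $V$ is lower calm at $y$, the same bound holds for $d_{\mathcal E}(a-\rho e)$. In both cases (13) forces $\lambda=0$.

By Proposition 2.5, $\psi$ is constant on $[t_0,\beta]$ for every $\beta<T$. Being left continuous, it is constant on $[t_0,T]$. Thus $z$ is optimal. ■

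**Theorem 4.2.** *Assume (6), and let $\varphi$ be real-valued and continuous. Let $\Sigma$ be the set of points at which $\varphi$ is not upper calm, and suppose that $\varphi(\Sigma)$ is Lebesgue null. Then, for every $(t_0,x_0)\in[0,T[\times\mathbf R^n$, the solutions of (12) are exactly the optimal trajectories of (1).*

*In particular, this is so if $\varphi$ is locally Lipschitz, or if $\varphi$ is continuous and $\partial_+\varphi(x)\neq\emptyset$ for all $x$.*

*Proof.* Since $G(t,x)\subset F(x)$, solutions of (12) are trajectories of (2). We show that every trajectory $z$ satisfies b) and c) of Theorem 4.1.

Condition b) holds because $V$ is continuous. Let $t\in S$ and take an optimal trajectory for $(t,z(t))$. By Proposition 2.1 its end point lies in $\Sigma$, and the value of $\varphi$ at this end point is $\psi(t)$. So $\psi(S)\subset\varphi(\Sigma)$, which gives c). In the two particular cases $\Sigma$ is empty. ■

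For Lipschitz data the classical formula for the synthesis remains valid, once the gradient of $V$ is suitably extended.

**Corollary 4.1.** *Assume (6), and let $\varphi$ be locally Lipschitz. There is a Borel map $P=(P_t,P_x)$ on $]0,T[\times\mathbf R^n$, equal to $\nabla V$ wherever $V$ is differentiable, such that a trajectory $z$ is optimal if and only if*

$$P_t(t,z(t))+\langle P_x(t,z(t)),z'(t)\rangle=0\quad\text{a.e.}$$

*Proof.* Let $P(y)$ be the Steiner point of $\partial^\diamond V(y)$. It is a constant multiple of the integral of $\theta\,V^\diamond(y;\theta)$ over the unit sphere, so it is Borel in $y$. It belongs to the relative interior of $\partial^\diamond V(y)$ (Schneider, 1993).

Let $y=(t,x)$, $v=f(x,u)$ and $w\in\mathbf R^{1+n}$. Starting from $y+hw-h(1,v)$ with the constant control $u$, we reach $y+hw+O(h^2)$ after time $h$. Hence

$$V(y+hw-h(1,v))\le V(y+hw)+O(h^2),$$

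and so $V^\diamond(y;-(1,v))\le0$. Thus the linear function $p\mapsto p_t+\langle p_x,v\rangle$ is nonnegative on $\partial^\diamond V(y)$. It vanishes at the relative interior point $P(y)$ if and only if it vanishes on the whole set. We conclude by (5) and Theorem 4.2. ■

**Remark 4.1.** For locally Lipschitz $\varphi$, one can also make the images nonempty on $]0,T[\times\mathbf R^n$. Where $G(t,x)=\emptyset$, replace it by $\{v\}$, with $v\in D\zeta(t)(1)$ for some trajectory $\zeta$ that is optimal for $(t,x)$. If $z(t)=x$ and $z'(t)=v$, the Lipschitz continuity of $V$ gives $\psi(t+h_i)-\psi(t)=o(h_i)$ for some $h_i\to0+$. So along any solution of the modified inclusion the Lipschitz function $\psi$ still has zero derivative almost everywhere, and the modified map is exact.

We finally return to $G_+$. The next result removes the uniform bound on supergradients from Theorem 4.2 of Frankowska (2005). It also gives a characterization by contingent derivatives with convex right-hand sides.

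**Theorem 4.3.** *Assume (6). Let $z$ be a trajectory such that $\psi(t)=V(t,z(t))$ is finite and continuous on $[t_0,T[$, and $\partial_+V(t,z(t))\ne\emptyset$ for all but countably many $t\in]t_0,T[$. The following are equivalent:*

*a) $z$ is optimal;*

*b) $Dz(t)(1)\subset G_+(t,z(t))$ for all but countably many $t\in]t_0,T[$;*

*c) $z'(t)\in G_+(t,z(t))$ almost everywhere.*

*Proof.* Theorem 3.2 shows that a) implies b), and b) clearly implies c).

Assume c). For almost every $t$, any $(p_t,p_x)\in\partial_+V(t,z(t))$ gives $0\le\psi'(t)\le p_t+\langle p_x,z'(t)\rangle=0$. Outside a countable set of instants, $V$ is upper calm at $(t,z(t))$, which excludes $\psi'(t)=+\infty$. Proposition 2.5 and left continuity show that $\psi$ is constant. ■

## 5. Counterexamples

Piccoli and Sussmann (2000) showed by examples that an optimal family of trajectories is not adequately described by the solutions of its closed-loop equation. We show that such an obstruction occurs for a linear system with a free end point and a cost that is arbitrarily close to being Lipschitz, in the sense of moduli of continuity.

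**Theorem 5.1.** *Let $\omega:\mathbf R_+\to\mathbf R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0+$. Let $T=1$ and consider the system*

$$x_1'=u,\qquad x_2'=x_1,\qquad u\in[0,1].$$

*There exists $\varphi:\mathbf R^2\to\mathbf R$, admitting a multiple of $\omega$ as a modulus of continuity on each bounded set, such that no set-valued map is an optimal synthesis for (1).*

*Proof.* We may assume that $\omega(1)=1$. Let $\ell_0=1$ and, for $k\ge1$, let $\ell_k$ be the least $r$ with $\omega(r)=2^{-k}$. By concavity $\ell_{k+1}\le\ell_k/2$, and

$$2^k\ell_k=\ell_k/\omega(\ell_k)\to0.$$

Starting from $[0,1]$, replace each interval of generation $k$ by its two end subintervals of length $\ell_{k+1}$. The limit set $K$ is compact and Lebesgue null, and it contains $0$ and $1$. Let $\chi$ be the distribution function of the atomless probability measure that gives mass $2^{-k}$ to each interval of generation $k$.

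An interval of length $r\in]\ell_{k+1},\ell_k]$ overlaps at most two intervals of generation $k$. Its mass is therefore at most $2^{1-k}=4\omega(\ell_{k+1})\le4\omega(r)$. Hence $\chi$ has modulus $4\omega$, and

$$\varphi(x)=\chi(x_1)+d_K(x_1)+x_1-\tfrac12x_1^2-x_2 \tag{14}$$

has the required regularity.

Consider the trajectory $z(t)=(t,t^2/2)$, corresponding to $u\equiv1$. It is not optimal for $(0,0)$, since $\varphi(z(1))=1$, whereas $u\equiv0$ gives the cost $0$.

Let $]a,b[$ be a component of $[0,1]\setminus K$ and let $t\in]a,b[$. Take any trajectory $x$ starting at $(t,z(t))$ and put $s=x_1(1)\in[t,1]$. Then $x_1(\tau)\le\min\{\tau,s\}$ on $[t,1]$, so

$$x_2(1)\le s-\tfrac12s^2,$$

with equality only if $x_1(\tau)=\min\{\tau,s\}$ for all $\tau\in[t,1]$. Consequently,

$$\varphi(x(1))\ge\chi(s)+d_K(s)\ge\chi(t)=\chi(b).$$

This bound is attained by taking $u=1$ on $[t,b]$ and $u=0$ afterwards. So every optimal trajectory for $(t,z(t))$ satisfies $s\in K$ and $x_1(\tau)=\min\{\tau,s\}$. In particular $s\ge b$, and the trajectory coincides with $z$ on $[t,b]$.

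Suppose that $\Gamma$ is an optimal synthesis. The inclusion (3) has a solution starting at $(t,z(t))$, and this solution is optimal. Hence $z'\in\Gamma(\cdot,z)$ almost everywhere in $[t,b]$. Letting $t\to a+$ and taking the union over all components, we find that $z'\in\Gamma(\cdot,z)$ almost everywhere in $[0,1]$. Thus the nonoptimal trajectory $z$ solves (3), a contradiction. ■

**Remark 5.1.** Neither b) nor c) can be omitted from Theorem 4.1, whatever map is used in place of $G$. Indeed, the above trajectory $z$ solves every inclusion that is satisfied by all optimal trajectories, and it satisfies b) because $V$ is continuous. Next, take $K=\{0,1/2,1\}$ in (14), and let $\chi$ be the characteristic function of $]1/2,\infty[$. Then $\varphi$ is lower semicontinuous and the same computation applies. Now $V(t,z(t))=\chi(t)$ takes only two values, so $z$ satisfies c), although it is not optimal.

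The following proposition answers the question of Frankowska (2005) on contingent solutions. It also shows that an exact synthesis with convex compact images cannot in general be upper semicontinuous.

**Proposition 5.1.** *Consider the system $x'=u\in[0,1]^2$ with the concave cost $\varphi(x)=\min\{x_1,x_2\}$. Some optimal trajectories are not contingent solutions of $x'\in G_+(t,x)$.*

*Moreover, let $\Gamma$ have convex images, and assume one of the following:*

*a) every optimal trajectory is a contingent solution of $x'\in\Gamma(t,x)$;*

*b) $\Gamma$ has a closed graph and every optimal trajectory solves (3).*

*Then the nonoptimal trajectory $z(t)=(t/2,t/2)$ satisfies $z'(t)\in\Gamma(t,z(t))$ for all $t\in]0,T[$.*

*Proof.* Here $V(t,x)=\varphi(x)$. Let $e_1,e_2$ be the canonical basis, $\tau\in]0,T[$ and $x=(a,a)$. The trajectory that rests at $x$ until time $\tau$ and then moves with velocity $e_j$ is optimal. Its contingent derivative at $\tau$ is $\{e_j\}$. Since $(0,e_1)$ and $(0,e_2)$ belong to $\partial_+V(\tau,x)$, we have $G_+(\tau,x)=\{0\}$. This proves the first assertion.

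In case a), the same trajectories give $e_1,e_2\in\Gamma(\tau,x)$. In case b), they give $e_j\in\Gamma(\tau+h,x+he_j)$ for almost all small $h>0$, and the closedness of the graph leads to the same conclusion. By convexity, $(1/2,1/2)\in\Gamma(\tau,x)$. ■

**Example 5.1.** Consider the system $x_1'=u\in[0,1]$, $x_2'=0$. If $\varphi$ is nondecreasing in $x_1$, then $V(t,x)=\varphi(x)$.

1) Let $\varphi(x)=x_1+|x_2|$. Then $\partial_+V$ is empty on the axis $x_2=0$. Every trajectory on this axis solves $x'\in G_+(t,x)$, but only the constant ones are optimal. So superdifferentials cannot replace $\partial^\diamond V$ in (5).

2) Let $(q_k)_{k\ge0}$ enumerate the rationals. Set $\varphi(x)=0$ if $x_2\notin]0,1]$, and

$$\varphi(x)=\min\{x_2-2^{-k-1},\ 2^{-k}-x_2,\ \max\{x_1-q_k,0\}\}\quad\text{if }2^{-k-1}\le x_2\le2^{-k}.$$

This function is $1$-Lipschitz and nondecreasing in $x_1$, and $z(t)=(t,0)$ is optimal. Its gradient equals $e_1$ at the points $(q_k+2^{-k-3},\,3\cdot2^{-k-2})$, which accumulate at every point of the axis. Hence Clarke's gradient of $V$ contains $(0,e_1)$ all along $z$. If it is used in (5), the velocity $z'(t)=e_1$ is excluded at every instant.

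Finally, suppose that $t\in]0,T[$ satisfies $|t-q_k|<2^{-k}$ for infinitely many $k$. These $t$ form a dense $G_\delta$ subset of $]0,T[$. For the corresponding values $h=2^{-k}$,

$$\varphi(t-h,3h/4)=0,\qquad\varphi(t+2h,3h/4)=h/4.$$

By Proposition 2.2, $3(1,e_1)\notin LV(t,z(t))$, so $z'(t)\notin G(t,z(t))$. Thus the exceptional set in Theorem 3.1 cannot in general be taken countable, or even meagre.
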